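# Transmission Policies for Energy Harvesting Nodes with Unknown Arrival Statistics: A Tight Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—The power profile that maximizes the expected information sent over a Gaussian channel before the next energy arrival is known when the distribution of the arrival intervals is given. In this paper, we determine the worst-case cost of removing this assumption. Information is measured as the time integral of $\ln(1+\mathrm{SNR})$, and the energy at the start of each interval, divided by the noise power, is at most a known value $B$. We first give a counting policy that uses no statistical information. For i.i.d. intervals and arbitrary non-anticipating energy amounts, its expected losses against the optimal per-interval profiles sum to at most $(B/2)\ln n+B$ over $n$ intervals. If every arrival fills the battery, the same bound holds for every sequence of intervals, against the best fixed profile in hindsight. We then prove that every policy loses $(B/2)\ln n-O(B)$ under some i.i.d. distribution. Finally, we show that the profile designed for the empirical distribution of $k$ i.i.d. intervals has a worst-case expected loss of exactly $B/(k+1)$. Its worst-case cumulative loss is therefore asymptotically twice the minimum.

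## I. INTRODUCTION

A wireless node powered by ambient sources must decide how quickly to spend its energy without knowing when more will arrive. If it spends too quickly, it falls silent. If it spends too slowly, the next arrival finds part of the energy unused.

Offline policies avoid this difficulty by assuming that all arrivals are known in advance, whereas online policies usually rely on a statistical model [2]. In [1], only the distribution of the time between arrivals, called an epoch, is assumed known. The profile that maximizes the expected information sent in one epoch is derived there, and it depends on the shape of that distribution.

For slotted systems with a finite battery and i.i.d. amounts, policies that need only the mean harvested energy are studied in [3] and [4]. They stay within a constant gap of the optimal rate. A central case in these works is that of random full recharges, whose capacity is studied in [5].

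Policies with no statistical information are examined by competitive analysis in [6] and [7], and in [8] for a budget spent over a single horizon of unknown length. The benchmark in these works knows the future, so the loss does not vanish.

Learning has also been applied to energy management [9], [10]. For storage control with adversarial convex costs, the minimax regret over $n$ rounds was recently shown to be of order $\sqrt n$ [11]. For the objective of [1], the general methods of [12] give regret $O(K\ln n)$ against profiles with $K$ fixed steps on a bounded interval, with a constant that depends on the interval. We are not aware of an earlier logarithmic bound against all profiles, or of a matching lower bound.

This paper asks how much of the performance in [1] can be kept when the epoch distribution is unknown. We retain the per-epoch criterion of [1] and assume a known bound $B$ on the normalized energy. We show that the minimax loss over $n$ epochs is

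$$\frac B2\ln n+O(B).$$

This holds for i.i.d. epochs with arbitrary non-anticipating amounts, and also for arbitrary epochs with full recharges. No assumption is made on the smoothness, support or moments of the distribution. Thus the energy plays the role that the number of parameters plays in universal coding, although the unknown here is a whole function. We also find the exact worst-case loss of using the empirical distribution in the formula of [1].

Three known ideas are adapted in the proofs: the add-one-half rule of Krichevsky and Trofimov [13], the weighted van Trees inequality [14], and leave-one-out analysis [15]. The use of potentials and the passage from individual sequences to random ones are standard [16].

In what follows, $(x)^+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, $H_m=\sum_{i=1}^m 1/i$, and $\mathbf 1\{\cdot\}$ is an indicator. Integrals without limits are over $t\in[0,\infty)$. From Section II on, the constants in $O(\cdot)$ are absolute.

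## II. SYSTEM MODEL

Epoch $j$ has duration $\ell_j\in(0,\infty)$. At its start, the stored energy divided by the noise power is $e_j\in[0,B]$. A *profile* is a measurable function $p(t)\ge0$ giving the signal-to-noise ratio at time $t$ after the last arrival. Its energy is $\int p$, and $\mathcal P(e)$ is the set of profiles with energy at most $e$. The information sent in an epoch of duration $\ell$ is

$$G(p,\ell)=\int_0^\ell\ln(1+p(t))\,dt. \tag{1}$$

Division by $2\ln2$ gives the units of [1]. For $p\in\mathcal P(e)$ we have $0\le G(p,\ell)\le e$.

For an epoch distribution $F$, let $S(t)=1-F(t)$ and

$$J_F(p)=\int S\ln(1+p),\qquad V_F(e)=\sup_{p\in\mathcal P(e)}J_F(p). \tag{2}$$

For $s\ge0$ and $\lambda>0$, the function $s\ln(1+x)-\lambda x$ is maximized over $x\ge0$ at $x=(s/\lambda-1)^+$. Suppose that $W\ge0$ is a bounded weight and that $p^*=(W/\lambda-1)^+$ has finite energy $e$. Then every profile $p$ of finite energy satisfies

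$$\int W\ln(1+p)\le\int W\ln(1+p^*)+\lambda\Big(\int p-e\Big). \tag{3}$$

In particular, $p^*$ is optimal in $\mathcal P(e)$ for the weight $W$. We call $\lambda$ its *level*. For $W=S$, this is the profile of [1, Theorem 2].

A *policy* chooses $p_j\in\mathcal P(e_j)$ from $e_1,\dots,e_j$ and $\ell_1,\dots,\ell_{j-1}$, possibly at random. It may know $B$ and $n$, but not $F$. We consider two models.

*Renewal model.* Conditionally on everything determined up to the start of epoch $j$, including $e_j$ and $p_j$, the duration $\ell_j$ has distribution $F$. The energies $e_j\in[0,B]$ are otherwise arbitrary, and may include energy left from earlier epochs. The regret is

$$R_n=\mathbb E\sum_{j=1}^n\big[V_F(e_j)-G(p_j,\ell_j)\big]. \tag{4}$$

As in [1], each epoch is judged by the energy actually available at its start. When energy is carried over, (4) is therefore not a comparison with a globally optimal policy. When every arrival fills a battery of size $B$, the epochs decouple, and (4) is the loss against the best causal policy that knows $F$.

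*Sequence model.* Every arrival fills the battery, so that $e_j=B$, and the durations are arbitrary. The regret is

$$R_n=\sup_{p\in\mathcal P(B)}\sum_{j=1}^nG(p,\ell_j)-\mathbb E\sum_{j=1}^nG(p_j,\ell_j). \tag{5}$$

The first term is the performance of the profile of [1] with the best distribution chosen in hindsight.

## III. TRANSMIT POWER OPTIMIZATION

We first construct a policy for full recharges and extend it to arbitrary amounts. We then prove the lower bound and analyze the empirical profile.

### A. Full recharges

The node keeps a counter $m_j$ and a step function $a_j(t)$, starting from $m_1=0$ and $a_1\equiv0$. In epoch $j$ it uses the *counting profile*

$$q_j(t)=\begin{cases}\dfrac{a_j(t)+1/2}{m_j+1/2}&0\le t<\hat t_j\\[2mm]0&t\ge\hat t_j,\end{cases} \tag{6}$$

where $\hat t_j$ is determined by $\int q_j=B$. At the end of the epoch, one of the two counts is updated.

- If $\ell_j<\hat t_j$, the epoch is *short*. Set $a_{j+1}(t)=a_j(t)+\mathbf 1\{t<\ell_j\}$ and $m_{j+1}=m_j$.
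- If $\ell_j\ge\hat t_j$, the epoch is *long*. Set $a_{j+1}=a_j$ and $m_{j+1}=m_j+1$.

Thus $m_j$ counts the earlier epochs in which the battery ran out, and $a_j(t)$ counts the other earlier epochs that lasted beyond $t$.

**Theorem 1:** For every $n\ge1$, every sequence of durations, and every $p\in\mathcal P(B)$,

$$\sum_{j=1}^n\big[G(p,\ell_j)-G(q_j,\ell_j)\big]\le\frac B2\big(1+H_{m_{n+1}}\big)\le\frac B2\ln n+B. \tag{7}$$

**Proof:** Let $h(x)=x-\ln(1+x)$, which is nonnegative, increasing and convex for $x\ge0$. For $a\ge0$ and $b>0$, define

$$\psi(a,b)=\max_{x\ge0}\{(a+b)\ln(1+x)-bx\}=(a+b)\ln\Big(1+\frac ab\Big)-a.$$

Then $\psi(0,b)=0$, $\partial_a\psi=\ln(1+a/b)$ and $\partial_b\psi=-h(a/b)$. Put $b_j=m_j+1/2$ and

$$\Phi_j=Bb_j+\int\psi(a_j(t),b_j)\,dt,$$

so that $\Phi_1=B/2$.

At most $a_{n+1}(t)+b_{n+1}$ of the first $n$ epochs last beyond $t$. By the definition of $\psi$,

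$$\sum_{j=1}^nG(p,\ell_j)\le\int(a_{n+1}+b_{n+1})\ln(1+p)\le\Phi_{n+1}. \tag{8}$$

If epoch $j$ is short, concavity of the logarithm gives

$$\Phi_{j+1}-\Phi_j=\int_0^{\ell_j}\!\!\int_0^1\ln\Big(1+\frac{a_j(t)+s}{b_j}\Big)ds\,dt\le G(q_j,\ell_j). \tag{9}$$

If epoch $j$ is long, put $\rho(t)=a_j(t)/(b_j+1/2)$. The function $s\mapsto h(a/(b+s))$ is nonnegative and convex, so

$$\Phi_{j+1}-\Phi_j=B-\int_0^\infty\!\!\int_0^1h\Big(\frac{a_j(t)}{b_j+s}\Big)ds\,dt\le B-\int_0^{\hat t_j}h(\rho).$$

All the energy is spent in a long epoch, and hence $G(q_j,\ell_j)=B-\int_0^{\hat t_j}h(q_j)$. On $[0,\hat t_j)$, direct substitution shows that

$$q_j-\rho=\frac{1+q_j}{2b_j+1}.$$

Since $h$ is convex and $h'(x)=x/(1+x)$, it follows that $h(q_j)-h(\rho)\le q_j/(2b_j+1)$ on this interval. Integrating, we obtain

$$\Phi_{j+1}-\Phi_j\le G(q_j,\ell_j)+\frac{B}{2(m_j+1)}. \tag{10}$$

Along the long epochs, $m_j+1$ takes the values $1,\dots,m_{n+1}$. Summing (9) and (10) and using (8) gives the first inequality in (7). The second follows from $m_{n+1}\le n$ and $H_n\le1+\ln n$. $\square$

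### B. Arbitrary energy amounts

Let $q$ be a bounded profile with bounded support and energy $B$. For $0\le e\le B$, define

$$q^{[e]}=\Big(\frac{1+q}{\mu}-1\Big)^+,$$

where $\mu\ge1$ is chosen so that $\int q^{[e]}=e$. Such a value exists by continuity. Reducing the energy in this way never increases the loss.

**Lemma 1:** For every distribution $F$,

$$V_F(e)-J_F(q^{[e]})\le V_F(B)-J_F(q).$$

**Proof:** Let $w=\mu\wedge(1+q)$. Then $1+q=w(1+q^{[e]})$, and $w=\mu$ wherever $q^{[e]}>0$. Hence $\int(w-1)=B-\mu e$.

For $p\in\mathcal P(e)$, set $\tilde p=w(1+p)-1$. Since $1\le w\le\mu$, this is a profile with energy at most $(B-\mu e)+\mu e=B$. The term $\ln w$ cancels in $J_F(\tilde p)-J_F(q)$, so

$$J_F(p)-J_F(q^{[e]})=J_F(\tilde p)-J_F(q)\le V_F(B)-J_F(q).$$

Taking the supremum over $p$ completes the proof. $\square$

The *counting policy* computes $q_j$ from the past durations as if every recharge had been full, and transmits with $p_j=q_j^{[e_j]}$.

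**Theorem 2:** In the renewal model, for every $F$ and every admissible energy process with $e_j\le B$, the counting policy satisfies

$$R_n\le\frac B2\ln n+B.$$

**Proof:** Both $p_j$ and $q_j$ are determined before $\ell_j$ is drawn. By conditioning and Lemma 1,

$$R_n=\sum_{j=1}^n\mathbb E\big[V_F(e_j)-J_F(p_j)\big]\le nV_F(B)-\sum_{j=1}^n\mathbb E\,G(q_j,\ell_j).$$

To bound the right side, take expectations in (7) for a fixed $p$, and then take the supremum over $p\in\mathcal P(B)$. $\square$

### C. Lower bound

We now show that only the term of order $B$ can be improved. The construction divides the energy of the optimal profile among many time scales. The share of every scale is unknown, so that the estimation errors involve almost all of the energy.

**Theorem 3:** There is an absolute constant $C$ such that the following holds for all $B>0$ and $n\ge1$.

(i) There is a prior on finitely supported distributions $F$ such that, for every $1\le k\le n$, every profile $\hat p\in\mathcal P(B)$ computed from $k$ i.i.d. durations satisfies

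$$\mathbb E\big[V_F(B)-J_F(\hat p)\big]\ge\frac B{2k}\big(1-Ck^{-1/15}\big). \tag{11}$$

The expectation is over the prior, the durations and any randomization.

(ii) For every policy there is a distribution $F$, with a density and bounded support, for which the renewal model with $e_j\equiv B$ gives

$$R_n\ge\frac B2\ln n-CB.$$

**Proof:** Rescaling time multiplies energy and information by the same factor, so we take $B=1$. By conditioning on any random seed, we may assume that $\hat p$ is a deterministic function of the sample.

*Step 1: the prior.* Let $M=n+1$, $T_0=0$, and $T_i=16^i$ for $1\le i\le M+1$. Draw $\theta_1,\dots,\theta_{M-1}$ independently from the density $\pi(x)=30(x-1)^2(2-x)^2$ on $[1,2]$. This density vanishes at both endpoints, and $\int_1^2(\pi')^2/\pi=40$. Define

$$d_0=1,\qquad d_i=4^{-i}\theta_i\quad(1\le i<M),\qquad d_M=0.$$

The numbers $\epsilon_i=d_{i-1}-d_i$, $1\le i\le M$, sum to one and satisfy $\epsilon_i\ge4^{-i}$. For $1\le i,j\le M$, put

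$$y_i=\frac{\epsilon_i}{T_i},\qquad y_{M+1}=1,\qquad r_j=\sum_{i=j}^My_i,\qquad u_j=1+r_j,\qquad\lambda=\frac1{u_1}.$$

Let $F$ give probability $P_i=\lambda y_i$ to the duration $T_i$, for $1\le i\le M+1$. Note that $r_j\le1/T_j$, $1\le u_j\le2$ and $1/2\le\lambda\le1$.

We have $S=\lambda u_j$ on $[T_{j-1},T_j)$ for $j\le M$, and $S\le\lambda$ from $T_M$ on. Thus $p^*=(S/\lambda-1)^+$ equals $r_j$ on $[T_{j-1},T_j)$ and vanishes from $T_M$ on. Its energy is $\sum_{i\le M}T_iy_i=1$, so it is optimal.

*Step 2: reduction to squared errors.* Since $\int\hat p\le\int p^*$,

$$V_F(1)-J_F(\hat p)\ge\int\Big\{\big[S\ln(1+p^*)-\lambda p^*\big]-\big[S\ln(1+\hat p)-\lambda\hat p\big]\Big\}. \tag{12}$$

The integrand is nonnegative everywhere. On $[T_{j-1},T_j)$ it equals $\lambda u_j(x^3-1-3\ln x)$, where $x^3=(1+\hat p(t))/u_j$. For $x>0$,

$$x^3-1-3\ln x\ge\tfrac92(x-1)^2,$$

because the difference vanishes at $1$ and has derivative $3(x-1)^3/x$. The integrand at a fixed $t\in[T_{j-1},T_j)$ is therefore at least $wX^2$, where

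$$w=\tfrac92\lambda u_j^{1/3},\qquad X=(1+\hat p(t))^{1/3}-u_j^{1/3}.$$

In the next two steps we prove that, for every integer $K$ with $j<K<M$,

$$\mathbb E[wX^2]\ge\frac1{2k}\Big(\mathbb E\,r_j-O\big(2^{-K}+16^K/k\big)\Big). \tag{13}$$

*Step 3: a perturbation that preserves the energy.* Regard all quantities as functions of $d_1,\dots,d_{M-1}$. Define the differential operator

$$D=\sum_{i=1}^{K-1}v_i\frac{\partial}{\partial d_i},\qquad v_i=-(1-d_i)r_j-(d_{j-1}-d_i)\mathbf 1\{i\ge j\}.$$

Put $\xi_i=r_j+\mathbf 1\{i\ge j\}$ for $i\le M$, and $\xi_{M+1}=0$. Then $v_i=-\sum_{s\le i}\epsilon_s\xi_s$ and $|v_i|\le2$. It follows that $D\epsilon_i=\epsilon_i\xi_i$ for $i<K$, that $D\epsilon_K=v_{K-1}$, and that $D\epsilon_i=0$ for $i>K$.

We can thus write $Dy_i=y_i(\xi_i+z_i)$, where

- $z_i=0$ for $i<K$ and for $i=M+1$;
- $|z_K|\le4/\epsilon_K$;
- $|z_i|\le2$ for $K<i\le M$.

Using $\epsilon_K\ge4^{-K}$ and $r_{K+1}\le16^{-K}$, we obtain

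$$\sum_iy_i|z_i|=O(16^{-K}),\qquad\sum_iy_iz_i^2=O(4^{-K}). \tag{14}$$

The first estimate gives

$$Du_j=r_ju_j+O(16^{-K}). \tag{15}$$

Since $P_i=y_i/\sum_sy_s$, the score $D\ln P_i$ equals $\xi_i+z_i$ minus its mean under $P$. Under $P$, the variable $\xi$ has mean $\lambda(r_1r_j+r_j)=r_j$ and variance $\lambda r_j+\lambda r_j^2=\lambda r_ju_j$. The triangle inequality for standard deviations and (14) give

$$I:=\sum_iP_i(D\ln P_i)^2\le\lambda r_ju_j+O(2^{-K}). \tag{16}$$

*Step 4: the van Trees argument.* Let $f$ be the prior density of $(d_1,\dots,d_{M-1})$ multiplied by the probability of the observed sample, and let

$$Z=\frac1f\sum_{i<K}\frac{\partial}{\partial d_i}\big(u_j^{-1/3}v_if\big).$$

For each of the finitely many possible samples, integrate by parts in $d_i$. The boundary terms vanish with $\pi$, and $\hat p(t)$ does not depend on $d_i$. By (15),

$$\mathbb E[XZ]=\mathbb E\big[u_j^{-1/3}D(u_j^{1/3})\big]=\tfrac13\mathbb E\,r_j+O(16^{-K}). \tag{17}$$

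If the observed durations are $T_{i_1},\dots,T_{i_k}$, then

$$Z=Z_0+u_j^{-1/3}\sum_{s=1}^kD\ln P_{i_s},$$

where

$$Z_0=\sum_{i<K}\Big[\frac{\partial(u_j^{-1/3}v_i)}{\partial d_i}+4^iu_j^{-1/3}v_i\frac{\pi'(\theta_i)}{\pi(\theta_i)}\Big].$$

Since $|\partial r_j/\partial d_i|\le1$, the first term in the brackets is $O(1)$. The second has $L^2$ norm $O(4^i)$. Hence $\mathbb E Z_0^2=O(16^K)$.

Given $\theta$, the quantity $Z_0$ is constant, and the $k$ scores are independent with mean zero and variance $I$. By (16),

$$\mathbb E\frac{Z^2}{w}=\frac29\,\mathbb E\Big[\frac{Z_0^2}{\lambda u_j^{1/3}}+\frac{kI}{\lambda u_j}\Big]\le\frac{2k}9\Big(\mathbb E\,r_j+O\big(2^{-K}+16^K/k\big)\Big). \tag{18}$$

Now apply $wX^2\ge2cXZ-c^2Z^2/w$ with $c=3/(2k)$. Together with (17) and (18), this proves (13).

*Step 5: summation.* Let $L=\lfloor(\log_2k)/30\rfloor$. If $L=0$, then (11) is trivial for $C\ge4$. Otherwise take $K=6L$, which is less than $M$. We have

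$$\sum_{j=1}^L(T_j-T_{j-1})r_j\ge\sum_{i=1}^LT_iy_i=1-d_L\ge1-2\cdot4^{-L}.$$

Moreover, since $k\ge2^{30L}$,

$$T_L\big(2^{-K}+16^K/k\big)=4^{-L}+2^{28L}/k\le2\cdot4^{-L}.$$

Integrate (13) over $0\le t<T_L$ and use (12). Since $4^{-L}\le4k^{-1/15}$, this proves (i).

For (ii), the profile used in epoch $k+1$ is computed from $k$ durations, and the expected loss in the first epoch is nonnegative. Sum (11) over $1\le k<n$. Since $H_{n-1}\ge\ln n$ and $\sum_k k^{-16/15}<\infty$, the regret averaged over the prior is at least $\frac12\ln n-O(1)$. Some $F$ attains at least this average.

To obtain a density, add to each duration an independent variable uniform on $[0,\zeta]$. A policy for the perturbed durations defines a randomized policy for the original ones, which generates the perturbations itself. By Jensen's inequality, a perturbation increases $G(p,\ell)$ by between $0$ and $\zeta\ln(1+1/\zeta)$ for every $p\in\mathcal P(1)$. Choosing $\zeta$ with $n\zeta\ln(1+1/\zeta)\le1$ changes the regret by at most one. $\square$

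### D. The empirical profile

Given $k\ge1$ durations, let $N(t)$ be the number that exceed $t$. The *empirical profile* with energy $e>0$ is $\hat p=(N/\lambda-1)^+$, where $\lambda\in(0,k)$ is the unique level giving that energy. It is the profile of [1] for the empirical distribution.

We will use the following identity. For a positive integer $c\le k$,

$$\int(N/c-1)^+=\frac1c\times(\text{sum of all but the $c$ largest durations}). \tag{19}$$

**Theorem 4:** For every $e>0$ and $k\ge1$, the empirical profile computed from $k$ i.i.d. durations satisfies

$$\sup_F\ \mathbb E\big[V_F(e)-J_F(\hat p)\big]=\frac e{k+1}.$$

**Proof:** Take $n=k+1$ durations. Let $p$ be their empirical profile, with count function $N$ and level $\lambda$. Let $p^{(i)}$ be the empirical profile with the $i$th duration removed, and let $\lambda_i$ be its level. We show that, for every sample,

$$\Delta(e):=\sum_{i=1}^n\big[G(p,\ell_i)-G(p^{(i)},\ell_i)\big]\le e. \tag{20}$$

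This implies the upper bound. Indeed, optimality of $p$ for the sample gives $\mathbb E\sum_iG(p,\ell_i)\ge nV_F(e)$, and independence gives $\mathbb E\,G(p^{(i)},\ell_i)=\mathbb E J_F(\hat p)$.

To prove (20), order the durations as $\ell_1\le\dots\le\ell_n$, and let $s_j=\ell_1+\dots+\ell_j$ with $s_0=0$. For $1\le j<n$, put

$$c=n-j,\qquad T=\ell_j,\qquad\alpha=\frac{s_{j-1}}c,\qquad\beta=\frac{s_j}c,\qquad\gamma=\frac{s_j}{c-1},$$

with $\gamma=\infty$ if $c=1$. As $j$ varies, the intervals $[\alpha,\gamma]$ cover $(0,\infty)$. Fix $j$ with $\alpha\le e\le\gamma$. We have $N\ge c+1$ on $[0,T)$ and $N\le c$ from $T$ on. Let $A=\int_0^TN=s_j+cT$. Then

$$A=c(\beta+T),\qquad A-T=c(\alpha+T)=(c-1)(\gamma+T), \tag{21}$$

where the last equality is for $c\ge2$.

Removing a duration cannot raise the level, so $\lambda_i\le\lambda$ for every $i$. Applying (19) to the reduced samples gives $\lambda_j\le c$, and $c-1\le\lambda_i\le c$ for $i>j$. Consequently, for $i>j$, the profile $p^{(i)}$ vanishes from $T$ on, and

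$$1+p^{(i)}=\frac{N-1}{\lambda_i}\ \text{ on }[0,T),\qquad\lambda_i=\frac{A-T}{e+T}. \tag{22}$$

*Case $\alpha\le e\le\beta$.* By (19), $c\le\lambda\le c+1$. Thus $1+p=N/\lambda$ on $[0,T)$, the profile $p$ vanishes from $T$ on, and $\lambda=A/(e+T)$. Since $1+p^{(i)}\ge(N-1)/\lambda_i$ on $[0,\ell_i)$,

$$\Delta(e)\le\int_0^TN\ln\frac N{N-1}+\sum_{i=1}^n(\ell_i\wedge T)\ln\frac{\lambda_i}\lambda.$$

The function $\phi(x)=x\ln\frac x{x-1}$ decreases for $x>1$. Drop the nonpositive terms with $i<j$, and use $\lambda_j\le c$ and (22). This gives

$$\Delta(e)\le T\Big[\phi(c+1)+c\ln\frac{A-T}A+\ln\frac{c(e+T)}A\Big]. \tag{23}$$

By (21), the right side equals

$$(c+1)T\ln\Big(1+\frac\alpha A\Big)+T\ln\frac{e+T}{\alpha+T}.$$

Since $(c+1)T\le A$, this is at most $\alpha+(e-\alpha)=e$.

*Case $\beta\le e\le\gamma$.* At energy $\beta$ the level of the full sample is $c$. By (3), raising the energy from $\beta$ to $e$ increases $\sum_iG(p,\ell_i)$ by at most $c(e-\beta)$. Every term $G(p^{(i)},\ell_i)$ is nondecreasing in the energy, and (22) gives the exact increase of the $c$ terms with $i>j$. Hence

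$$\Delta(e)\le U(e):=\Delta(\beta)+c(e-\beta)-cT\ln\frac{e+T}{\beta+T}.$$

The first case gives $U(\beta)\le\beta$. If $c=1$, it follows at once that $U(e)\le e$. If $c\ge2$, use $c(\gamma-\beta)=\gamma$, (21), and (23) at $\beta$ to obtain

$$U(\gamma)\le\gamma+T\big[\phi(c+1)-\phi(c)\big]\le\gamma.$$

Since $U$ is convex, $U(e)\le e$ on $[\beta,\gamma]$. This proves (20).

*Sharpness.* For an integer $Q>k$, let $F$ be uniform on $\{eQ,eQ^2,\dots,eQ^Q\}$. Constant power $1/Q$ on $[0,eQ)$ shows that $V_F(e)\ge eQ\ln(1+1/Q)$, which tends to $e$ as $Q\to\infty$.

By (19), the empirical profile spreads its energy uniformly up to the shortest observed duration. If a new duration is strictly shorter than all $k$ observed ones, the information sent is at most $e/Q$. The probability of this event tends to $1/(k+1)$. Otherwise the information is at most $e$. The expected loss therefore has lower limit at least $e/(k+1)$. $\square$

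### E. Remarks and discussion

The preceding theorems have two consequences.

**Corollary 1:** In both the renewal model and the sequence model, the minimax regret $R_n^*$ satisfies

$$\frac B2\ln n-CB\le R_n^*\le\frac B2\ln n+B.$$

With full recharges, therefore, knowing that the epochs are i.i.d. is worth only $O(B)$ in worst-case regret over all $n$ epochs.

**Proof:** The upper bounds are Theorems 1 and 2, and Theorem 3 gives the lower bound in the renewal model. For i.i.d. durations, the first term of (5) has expectation at least $nV_F(B)$. Hence some deterministic sequence gives the same lower bound. $\square$

**Corollary 2:** Consider the policy that uses the empirical profile of all earlier durations in each epoch after the first. Its worst-case regret lies between $B(H_n-1)$ and $BH_n$ in the renewal model. It is at least $(n-1)B$ in the sequence model.

**Proof:** The empirical profile with energy $e_j$ is obtained from the one with energy $B$ by the operation of Lemma 1. By Theorem 4, the expected loss in epoch $j\ge2$ is at most $B/j$, even if $e_j$ depends on the past. The loss in the first epoch lies in $[0,B]$. The distributions in the last part of that proof approach the bound $B/j$ for all $2\le j\le n$ simultaneously.

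In the sequence model, take $\ell_j=BQ^{n+1-j}$ with $Q>n$. The policy sends at most $B+(n-1)B/Q$, whereas one fixed profile sends $nBQ\ln(1+1/Q)$. Let $Q\to\infty$. $\square$

The counting policy does not need to know $n$. Its profiles are nonincreasing step functions, like the step-wise optima of [1]. With full recharges, it never uses the duration of a long epoch, so the node need not keep time after its battery is empty.

The lower bound is a worst-case statement. Its distributions depend on $n$ and have durations on many scales, and a particular distribution may allow a smaller regret. We have not tried to optimize $C$.

## IV. NUMERICAL EXAMPLES

As a case study, consider full recharges and exponential epochs with mean $\eta$. The profile that knows this distribution is $p^*(t)=(\exp(x-t/\eta)-1)^+$, where $x>0$ satisfies

$$B=\eta\big(\exp(x)-x-1\big),\qquad V_F(B)=\eta\big(x-1+\exp(-x)\big).$$

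By Theorem 2, the counting policy loses at most the fraction

$$\frac{B\,(1+\frac12\ln n)}{nV_F(B)}$$

of the optimal expected information in the first $n$ epochs. The table evaluates this bound for $\eta=1$ s and the four energies compared in [1]. The percentages are guarantees, rounded upward, rather than simulation results.

| $B$ (s) | $V_F(B)$ | Loss bound, $n=10^3$ | Loss bound, $n=10^4$ |
|---|---|---|---|
| 5 | 1.214 | 1.9% | 0.24% |
| 10 | 1.684 | 2.7% | 0.34% |
| 20 | 2.227 | 4.0% | 0.51% |
| 30 | 2.571 | 5.2% | 0.66% |

The policy meets these guarantees without knowing $\eta$ or that the epochs are exponential.

## V. CONCLUSIONS

Under the per-epoch criterion of [1], with normalized energy at most a known $B$, ignorance of the epoch distribution costs $(B/2)\ln n+O(B)$ over $n$ epochs in the worst case. A counting policy attains this value for i.i.d. epochs with arbitrary non-anticipating amounts, and for arbitrary epochs with full recharges. No policy improves on it by more than a constant multiple of $B$. In the worst case, using the empirical distribution doubles the leading term in the first model and gives linear regret in the second. The case in which both the durations and the amounts are arbitrary is not settled here.
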